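\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\cost}{\mathsf{cost}}
\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\eps}{\varepsilon}

\title{The Ratio of Greedy $k$-crashing on Networks of Depth $h$,\\ up to an Additive Constant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A project can be modelled by a directed acyclic network whose edges are jobs with integer durations. Each job can be shortened, within a limit and at a price. The $k$-crashing problem asks for the cheapest way to finish the project $k$ days earlier. Its greedy algorithm buys the cheapest one-day reduction $k$ times. Luo, Jin and Ye proved that this algorithm has approximation ratio at most $H_k=\frac11+\dots+\frac1k$.

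We improve this guarantee to one that stays bounded as $k$ grows. If every path has at most $h$ jobs and the costs are linear or convex, the ratio is at most $\ln h+\ln(1+\ln h)+2$ for all $k$.

We also determine the worst-case ratio for every pair $(k,h)$, up to an absolute additive constant. It is $\ln k$ for $k\le h$, it is $\ln h+\ln(1+\ln(k/h))$ for $h\le k\le h^2$, and it is $\ln h+\ln(1+\ln h)$ for $k\ge h^2$. Over all $k$ and all networks with at most $\nu$ vertices, the worst-case ratio is $\Theta(\log\nu)$.
\end{abstract}

\section{Introduction}

When a project has to meet an earlier deadline, its manager must decide which jobs to accelerate. A natural rule is to gain one day at a time, always in the cheapest way, and never to undo a purchase. Luo, Jin and Ye~\cite{LJY} showed that gaining $k$ days by this rule costs at most $H_k=\sum_{i=1}^k 1/i$ times the optimum. They asked whether the ratio is bounded by a constant.

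The bound $H_k$ does not involve the network. It gets worse if the same project is merely planned in hours instead of days, and $k$ can be exponential in the length of the input. In this paper we show that the loss of the greedy algorithm is controlled by the \emph{depth} of the network, which is the largest number of jobs on a path. For integers $k,h\ge1$, put
\begin{equation}\label{eq:Lambda}
\Lambda(k,h)=
\begin{cases}
\ln k, & k\le h,\\
\ln h+\ln\bigl(1+\ln(k/h)\bigr), & h\le k\le h^2,\\
\ln h+\ln(1+\ln h), & k\ge h^2.
\end{cases}
\end{equation}
Let $\rho(k,h)$ be the supremum of the ratio of the greedy algorithm over all feasible $k$-crashing instances of depth at most $h$. We prove that
\[
\Lambda(k,h)-18\ \le\ \rho(k,h)\ \le\ \Lambda(k,h)+2\qquad\text{for all }k,h\ge1 .
\]

The upper bound is Theorem~\ref{thm:upper}. That theorem contains the bound $H_k$, and it also gives a sharper numerical bound for each depth. For example, at depth $10$ the ratio is below $4.56$ for every $k$, whereas $H_{365}>6.47$.

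The lower bound is Theorem~\ref{thm:lower}, and it holds however ties are broken. It shows that the iterated logarithm in \eqref{eq:Lambda} cannot be removed. The question of~\cite{LJY} thus has a positive answer on every class of bounded depth and a negative answer in general. The examples behind Theorem~\ref{thm:lower} are exponentially large. A smaller family shows that the worst-case ratio on $\nu$ vertices is $\Theta(\log\nu)$ (Corollary~\ref{cor:vertices}).

\subsection{Description of the $k$-crashing problem}

The jobs of a project are the edges of a directed acyclic graph. A job can start once all jobs entering its tail are complete, so the project lasts as long as a longest path. Job $e$ normally takes $b_e$ days. It can be shortened to any whole number of days not below $a_e$, at a price of $c_e>0$ per day saved. The goal is to reduce the duration of the project by $k$ days at minimum total price.

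In the \emph{convex case}, the $z$-th day saved on $e$ has price $c_e(z)$, where $0<c_e(1)\le c_e(2)\le\cdots$. We work with linear costs, and extend the upper bound to the convex case in Subsection~\ref{sub:convex}. All our examples have linear costs.

\subsection{Related work (about $k$-crashing)}

The problem can be solved exactly by minimum-cost flow methods, which go back to Fulkerson~\cite{Fulkerson} and Kelley~\cite{Kelley}. Phillips and Dessouky~\cite{PD} gave a method based on repeated minimum cuts, which may lengthen jobs that it shortened earlier. The greedy algorithm omits these corrections, and our results measure what the omission costs.

The closest work is that of Luo, Jin and Ye~\cite{LJY}, whose bound $H_k$ is the best published guarantee for the greedy algorithm that we know of. They extract a sequence of cuts from an optimal plan and deduce that an iteration with $\tau$ days still to be gained costs at most a $1/\tau$ fraction of the optimum. We keep their scheme of bounding each iteration separately. Their inequality follows from the case $\eps=0$ of Lemma~\ref{lem:step}.

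\subsection{Related work (about depth and thresholds)}

Daboul, Held and Vygen~\cite{DHV} studied bounded depth for the NP-hard \emph{discrete} time-cost tradeoff problem, motivated by chip design. They obtain a ratio of half the depth by rounding a linear program at suitable thresholds. That problem and that algorithm differ from the ones considered here.

The truncated linear function \eqref{eq:phi} in our upper bound is the one that Embrechts and Puccetti~\cite{EP} use to bound the tail of a sum of dependent random variables. For $h\ge3$, the constant $\alpha_h$ of Theorem~\ref{thm:upper} is the constant found by Vovk and Wang~\cite{VW} for the harmonic mean of $h$ dependent $p$-values. Bounds of the form $\ln h+\ln\ln h+O(1)$ are known in that setting; see~\cite[Chapter~12]{RW}. Our contributions are the application to crashing, the refinement for $k<h^2$, and the matching networks. The proofs below do not rely on those papers.

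\section{$k$-crashing in networks of depth $h$}

\begin{description}
\item[Project $N$.] A directed acyclic graph $(V,E)$ with one source $s$ and one sink $t$. Parallel edges are allowed. Each edge $e$ has integers $0\le a_e\le b_e$ and a real cost $c_e>0$. Its length is $b_e$.

\item[Duration and depth.] The duration $d(N)$ is the largest length of an $s$--$t$ path. The depth is the largest number of edges on an $s$--$t$ path.

\item[Critical graph $N^*$.] An $s$--$t$ path of length $d(N)$ is \emph{critical}, and $N^*$ is the union of the critical paths. Every $s$--$t$ path in $N^*$ is critical.

\item[Plan $X$.] An integer vector $(x_e)$ with $0\le x_e\le b_e-a_e$. Its cost is $\cost(X)=\sum_e c_ex_e$. The project $N(X)$ is obtained by replacing each $b_e$ with $b_e-x_e$.

\item[$k$-crashing.] A plan $X$ is $k$-crashing if $d(N(X))\le d(N)-k$. We assume that such a plan exists, and $\OPT$ denotes a cheapest one.
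\end{description}

We write $z^+=\max\{z,0\}$, and $[\,\cdot\,]$ for the indicator of a condition. Ties in Algorithm~\ref{alg:greedy} are broken arbitrarily.

\begin{algorithm}[h]
\caption{The greedy algorithm analysed in \cite{LJY}.}\label{alg:greedy}
\begin{algorithmic}
\State $G\gets 0$
\For{$i=1$ to $k$}
\State $A_i\gets$ a cheapest $1$-crashing plan of $N(G)$
\State $G\gets G+A_i$
\EndFor
\State \Return $G$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
If $N$ has depth at most $h$, the output $G$ of Algorithm~\ref{alg:greedy} satisfies
\[
\cost(G)\le\min\bigl\{H_k,\ \alpha_h,\ \Lambda(k,h)+2\bigr\}\cdot\cost(\OPT),
\qquad\text{where }\ \alpha_h=\inf_{v>0}\Bigl(1+\frac hv\Bigr)\ln(1+v).
\]
\end{theorem}

The choice $v=23$ gives the bound $\alpha_{10}<4.56$ quoted earlier.

We will charge every iteration to the jobs shortened by $\OPT$. Suppose that $\tau$ days remain to be gained. The jobs that $\OPT$ shortens by much less than $\tau/h$ days contribute little to any single path, so they need not be charged yet. To make this precise, for $\tau\ge1$ and $0\le\eps<1$ define
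\begin{equation}\label{eq:phi}
\varphi_{\tau,\eps}(x)=\min\Bigl\{1,\ \frac1{1-\eps}\Bigl(\frac x\tau-\frac\eps h\Bigr)^{+}\Bigr\}.
\end{equation}
This function of $x$ is nondecreasing and vanishes at $0$. The theorem follows from the next two lemmas.

\begin{lemma}\label{lem:step}
Let $N$ have depth at most $h$, and write $\OPT=(x_e)$. For $1\le i\le k$, $\tau=k-i+1$ and every $0\le\eps<1$,
\[
\cost(A_i)\le\sum_{e}c_e\,\varphi_{\tau,\eps}(x_e).
\]
\end{lemma}

\begin{lemma}\label{lem:sum}
The following hold for every integer $x\ge0$.
\begin{enumerate}
\item $\sum_{\tau=1}^k\varphi_{\tau,0}(x)\le xH_k$.
\item If $v>0$ and $\eps=h/(h+v)$, then $\sum_{\tau=1}^k\varphi_{\tau,\eps}(x)\le x(1+h/v)\ln(1+v)$.
\item If $k>h$, $\ell=\ln(k/h)$ and $\eps=1/(1+\ell)$, then
\[
\sum_{\tau=1}^h\varphi_{\tau,0}(x)+\sum_{\tau=h+1}^k\varphi_{\tau,\eps}(x)\le x\bigl(\ln h+\ln(1+\ell)+2\bigr).
\]
\end{enumerate}
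\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Sum Lemma~\ref{lem:step} over all iterations, choosing $\eps$ as in one of the three parts of Lemma~\ref{lem:sum}. These choices do not depend on $x$. Since $\cost(\OPT)=\sum_ec_ex_e$, the ratio is at most $H_k$, at most $\alpha_h$, and, when $k>h$, at most $\ln h+\ln(1+\ln(k/h))+2$.

The last bound equals $\Lambda(k,h)+2$ for $h<k\le h^2$. For $k\le h$ we use $H_k\le\ln k+1$. For $k>h^2$ it suffices to show that $\alpha_h\le\ln h+\ln(1+\ln h)+2$. If $h=1$, letting $v\to0$ gives $\alpha_1\le1$. If $h\ge2$, put $\ell=\ln h$ and $v=h\ell$. Then $1+v\le h(1+\ell)$, so
\[
\alpha_h\le\Bigl(1+\frac1\ell\Bigr)\bigl(\ell+\ln(1+\ell)\bigr)\le\ell+\ln(1+\ell)+2.\qedhere
\]
\end{proof}

\subsection{Proof (part I): the cost of one iteration}

Let $Y=(y_e)=A_1+\dots+A_{i-1}$ be the plan before iteration $i$. Put $N_{i-1}=N(Y)$ and $r_e=(x_e-y_e)^+$. The vector $(r_e)$ is a plan of $N_{i-1}$. After it is applied, no edge is longer than in $N(\OPT)$, so the duration is at most $d(N)-k$.

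\begin{proposition}\label{prop:one}
Each of the $k$ iterations is feasible and lowers the duration by exactly one.
\end{proposition}

\begin{proof}
By induction, $d(N_{i-1})=d(N)-i+1>d(N)-k$. So $(r_e)$ is $1$-crashing for $N_{i-1}$, and $A_i$ exists. Removing one unit from $A_i$ gives a cheaper plan, which therefore leaves the duration unchanged. Restoring that unit lowers the duration by at most one.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:step}]
Give an edge $e$ of $N_{i-1}^*$ capacity $c_e$ if $y_e<b_e-a_e$, and infinite capacity otherwise. Shortening each edge of a finite-capacity $s$--$t$ cut by one day shortens all critical paths. As lengths are integers, this is a $1$-crashing plan. Hence every cut has capacity at least $\cost(A_i)$.

By the max-flow min-cut theorem and path decomposition, there are weights $f_P\ge0$ on the critical paths of $N_{i-1}$ that respect the capacities and sum to $\cost(A_i)$. An edge with $r_e>0$ can still be shortened, so $\sum_{P\ni e}f_P\le c_e$ for every such edge.

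A critical path $P$ has length $d(N)-k+\tau$ by Proposition~\ref{prop:one}. Thus $\sum_{e\in P}r_e\ge\tau$. Since $P$ has at most $h$ edges,
\[
\sum_{e\in P}\Bigl(\frac{r_e}\tau-\frac\eps h\Bigr)^+\ge1-\eps .
\]
It follows that $\sum_{e\in P}\varphi_{\tau,\eps}(r_e)\ge1$: either some term equals $1$, or no term is truncated by the minimum in \eqref{eq:phi}. Therefore
\begin{equation}\label{eq:step}
\cost(A_i)=\sum_Pf_P\le\sum_Pf_P\sum_{e\in P}\varphi_{\tau,\eps}(r_e)\le\sum_{e:\,y_e<x_e}c_e\,\varphi_{\tau,\eps}(x_e-y_e).
\end{equation}
The lemma follows because $\varphi_{\tau,\eps}$ is nonnegative and nondecreasing.
\end{proof}

\subsection{Proof (part II): the total charge to one job}

\begin{proof}[Proof of Lemma~\ref{lem:sum}]
We may assume $x\ge1$. Part 1 follows from $\varphi_{\tau,0}(x)=\min\{1,x/\tau\}$.

For part 2, write
\[
\varphi_{\tau,\eps}(x)=\frac1{1-\eps}\int_{\eps/h}^{1-\eps+\eps/h}[\,u\le x/\tau\,]\,du .
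\]
For a fixed $u$, at most $x/u$ positive integers $\tau$ satisfy $u\le x/\tau$. So the sum is at most
\[
\frac{x}{1-\eps}\int_{\eps/h}^{1-\eps+\eps/h}\frac{du}u=\frac x{1-\eps}\ln\Bigl(1+\frac{h(1-\eps)}\eps\Bigr)=x\Bigl(1+\frac hv\Bigr)\ln(1+v).
\]

For part 3, note that $\varphi_{\tau,\eps}(x)=0$ when $\tau>xh/\eps$. Since $1/(1-\eps)=1+1/\ell$, we also have $\varphi_{\tau,\eps}(x)\le\min\{1,x/\tau\}+x/(\ell\tau)$. As $h\le xh/\eps$, the left side of part 3 is at most
\[
\sum_{1\le\tau\le xh/\eps}\min\Bigl\{1,\frac x\tau\Bigr\}+\frac x\ell\sum_{\tau=h+1}^k\frac1\tau
\ \le\ \Bigl(x+x\ln\frac h\eps\Bigr)+x ,
\]
which is the claimed bound.
\end{proof}

\subsection{The convex case}\label{sub:convex}

Theorem~\ref{thm:upper} also holds for convex costs. Proposition~\ref{prop:one} is unchanged, and \eqref{eq:step} holds with the current price $c_e(y_e+1)$ in place of $c_e$. Set $c_e(0)=0$ and $\delta_{e,z}=c_e(z+1)-c_e(z)\ge0$. Then $c_e(y_e+1)=\sum_{z=0}^{y_e}\delta_{e,z}$, and $\varphi_{\tau,\eps}(x_e-y_e)\le\varphi_{\tau,\eps}(x_e-z)$ for $z\le y_e$. Hence
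\[
\cost(A_i)\le\sum_e\sum_{z=0}^{x_e-1}\delta_{e,z}\,\varphi_{\tau,\eps}(x_e-z),
\qquad\text{while}\qquad
\cost(\OPT)=\sum_e\sum_{z=0}^{x_e-1}\delta_{e,z}(x_e-z).
\]
Applying Lemma~\ref{lem:sum} to each $x=x_e-z$ completes the proof as before.

\section{Examples where the ratio is $\Lambda(k,h)-O(1)$}

\begin{theorem}\label{thm:lower}
For all integers $k,h\ge1$, there is a feasible $k$-crashing instance with linear costs and depth at most $h$ on which every run of Algorithm~\ref{alg:greedy} has
\[
\cost(G)\ge\bigl(\Lambda(k,h)-18\bigr)\cost(\OPT).
\]
\end{theorem}

In this section the integers $a_e\le b_e$ may be negative. This is only a convenience. Number the vertices in topological order, and add the same large integer multiple of $v-u$ to both $a_e$ and $b_e$ for each edge $e=(u,v)$. All values become positive, and all $s$--$t$ paths are lengthened equally. So the $k$-crashing plans, their costs and the runs of the algorithm do not change.

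An \emph{$(x,h,p,g)$-block} is a project of duration $x\ge1$ and depth at most $h$ in which
\begin{enumerate}
\item[(i)] every $1$-crashing plan costs at least $1$;
\item[(ii)] some $x$-crashing plan costs at most $px$;
\item[(iii)] every run of $x$ iterations of Algorithm~\ref{alg:greedy} costs at least $gx$.
\end{enumerate}
For example, a single edge with $(a_e,b_e,c_e)=(0,x,1)$ is an $(x,1,1,1)$-block. The first lemma below supplies the leading logarithm, and the second supplies the iterated one.

\begin{lemma}\label{lem:harmonic}
If $n\ge2$, $x$ is a positive multiple of $n$, and $0<\eta<1$, then there is an $(x,\,4n+1,\,1/(1-\eta),\,H_n)$-block.
\end{lemma}

\begin{lemma}\label{lem:mixed}
Let $B,J$ be positive integers with $2^J\le B$, and let $n=B^4$. There is a project of depth at most $100n$ on which, for $k=2^Jn$, every run of Algorithm~\ref{alg:greedy} has ratio at least $\ln(nJ)-6$.
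\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
An example of depth at most $h-1$ for a target $k'\le k$ can be \emph{padded} to an example of depth at most $h$ for the target $k$. Append in series an edge with $(a_e,b_e,c_e)=(0,k-k',\delta)$, where $\delta$ is smaller than all other costs. The algorithm first exhausts this edge and then runs on the old example. The optimum grows by at most $\delta(k-k')$. For small $\delta$ the ratio therefore drops by at most $1$.

Put $K=\min\{k,h\}$ and $M=\max\{1,\min\{k/h,h\}\}$, so that $\Lambda(k,h)=\ln K+\ln(1+\ln M)$.

Suppose first that $M<10^4$. Then $\Lambda(k,h)\le\ln K+3$. If $K<10$, a single edge is a suitable example. Otherwise let $n=\lfloor(K-2)/4\rfloor$, so that $n\ge2$, $n\ge K/8$ and $4n+1\le h-1$. Lemma~\ref{lem:harmonic} with $x=n$ and $\eta=1/n$ gives ratio at least $(1-1/n)H_n\ge\ln n-1$ for $k'=n\le k$. After padding, the ratio is at least $\ln n-2\ge\Lambda(k,h)-8$.

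Now suppose that $M\ge10^4$, so $K=h\ge10^4$. Let
\[
B=\bigl\lfloor((h-1)/100)^{1/4}\bigr\rfloor\ge3,\qquad n=B^4,\qquad J=\lfloor\log_2\min\{B,M\}\rfloor\ge1 .
\]
Then $100n\le h-1$ and $2^Jn\le Mh\le k$. Lemma~\ref{lem:mixed} and padding give ratio at least $\ln(nJ)-7$. On the other hand, $M\le h\le100(B+1)^4\le1600n\le B^{11}$. Hence $M\le\min\{B,M\}^{11}\le2^{22J}$ and $1+\ln M\le17J$. So $\Lambda(k,h)\le\ln(1600n)+\ln(17J)\le\ln(nJ)+11$.
\end{proof}

\subsection{Assembling blocks into a larger project}

Both lemmas use one construction. It contains many copies of given blocks, and shortening the copies alone meets the deadline. The greedy algorithm first pays for links between the copies, and afterwards still has to shorten every copy.

Fix integers $n\ge2$ and $L$, and a real $0<\eta<1$. For $1\le j\le J$ let $Q_j$ be an $(x,h_j,p_j,g_j)$-block, with the same $x$ for all $j$. Call $w_j=h_j+3$ the \emph{width} of type $j$. The elements of $I=\{0,\dots,n-1\}$ are called \emph{tokens}.

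\begin{description}
\item[Slot $\sigma$.] A triple $(j,T,\lambda)$ with $1\le j\le J$, $T\subseteq I\setminus\{0\}$ and an integer $1\le\lambda\le L-w_j$. We write $j(\sigma)$ for its type $j$.

\item[Route $R$.] A route has a size $m_R\in\{2,\dots,n\}$ and a linear order $\prec$ on all of $I$. It gives each token $i<m_R$ a type $j_i$ and an integer layer $1\le\lambda_i\le L-w_{j_i}$, such that
\begin{equation}\label{eq:route}
\lambda_i+w_{j_i}\le\lambda_{i'}\qquad\text{whenever } i,i'<m_R\text{ and } i\prec i'.
\end{equation}

\item[Slots used by a route.] Let $S_i=\{i'\in I:i'\prec i\}$. Let $T_i=S_i$ if $0\notin S_i$, and $T_i=(S_i\setminus\{0\})\cup\{i\}$ otherwise. Token $i<m_R$ \emph{uses} the slot $(j_i,T_i,\lambda_i)$.
\end{description}

The input of the construction is a finite family of routes with weights $\omega_R>0$, at least one of them of size $n$, together with numbers $u(\sigma)\ge0$. We require that for every slot $\sigma$ and every $2\le m\le n$,
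\begin{equation}\label{eq:load}
\sum_{R:\,m_R\ge m}\omega_R\cdot\bigl|\{i<m:\text{token $i$ of $R$ uses }\sigma\}\bigr|\ \le\ u(\sigma).
\end{equation}
In particular, $u(\sigma)>0$ for every slot that is used. Put $F(m)=\sum_{R:\,m_R\ge m}\omega_R$.

The assembled project $N$ has \emph{hub} vertices $s=(\varnothing,0)$, $t=(I,L)$, and $(S,\lambda)$ for all $S\subseteq I$ and $1\le\lambda\le L-1$. We call $S$ the set and $\lambda$ the layer of a hub. The hubs are joined in three ways.

\begin{description}
\item[Rigid edges.] There is an edge with $a_e=b_e=0$ from $(S,\lambda)$ to $(S',\lambda')$ whenever $S\subseteq S'$ and $\lambda<\lambda'$.

\item[Copies.] For each slot $\sigma=(j,T,\lambda)$ with $u(\sigma)>0$ there is a copy of $Q_j$, with its costs multiplied by $u(\sigma)$. Its source is $(T,\lambda+1)$, its sink is $(T\cup\{0\},\lambda+1+h_j)$, and its other vertices are new.

\item[Links.] For each route $R$ and each token $1\le i<m_R$ there is a separate edge, the \emph{link of $R$ of index $i$}. It has $(a_e,b_e,c_e)=(-x,0,\kappa_i\omega_R)$, where $\kappa_i=1-\eta i/n$. It goes
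\[
\begin{array}{lll}
\text{from }(S_i,\ \lambda_i)&\text{to }(T_i,\ \lambda_i+1)&\text{if }0\in S_i,\\[2pt]
\text{from }(S_i\cup\{0\},\ \lambda_i+1+h_{j_i})&\text{to }(S_i\cup\{i\},\ \lambda_i+2+h_{j_i})&\text{if }0\notin S_i.
\end{array}
\]
\end{description}

Thus a copy adds token $0$ to the set, and a link of index $i$ replaces token $0$ by token $i$. For a token $1\le i<m_R$, its link and the copy in its slot are consecutive, in one order or the other. Together they lead from a hub with set $S_i$ to a hub with set $S_i\cup\{i\}$, within the layers $\lambda_i,\dots,\lambda_i+w_{j_i}-1$. For $i=0$ the copy alone does this. We call this part of $N$ the \emph{segment} of token $i$ in $R$.

\begin{proposition}\label{prop:assembly}
The project $N$ has duration $nx$ and depth at most $L$. Moreover,
\begin{enumerate}
\item every $1$-crashing plan costs at least $(1-\eta)F(n)$;
\item some $nx$-crashing plan costs at most $x\sum_\sigma u(\sigma)p_{j(\sigma)}$;
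\item every run of $nx$ iterations of Algorithm~\ref{alg:greedy} costs at least
\[
x(1-\eta)\sum_{m=2}^nF(m)+x\sum_\sigma u(\sigma)g_{j(\sigma)} .
\]
\end{enumerate}
\end{proposition}

\begin{proof}
Rigid edges and links increase the layer. A path through a copy of $Q_j$ has at most $h_j$ edges and increases the layer by $h_j$. So $N$ is acyclic and has depth at most $L$. The rigid edges make $s$ the only source and $t$ the only sink.

\smallskip\emph{States and their durations.}
For $2\le m\le n$ and $0\le z\le x$, let \emph{state $(m,z)$} be the project in which the links of index at least $m$ have length $-x$, those of index $m-1$ have length $z-x$, and nothing else has been shortened. State $(n,x)$ is $N$, and state $(m,0)$ equals state $(m-1,x)$ for $m\ge3$. We claim that state $(m,z)$ has duration $(m-1)x+z$.

Give each hub with set $S$ the potential
\[
\pi(S)=x\,\bigl|S\cap\{0,\dots,m-2\}\bigr|+z\,[\,m-1\in S\,].
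\]
The potential does not decrease along a rigid edge. It increases by $x$ across a copy. Along a link it changes by exactly the length of the link. So no $s$--$t$ path is longer than $\pi(I)-\pi(\varnothing)=(m-1)x+z$.

Conversely, take any route $R$ with $m_R\ge m$. Traverse the segments of its tokens $0,\dots,m-1$ in the order $\prec$, crossing each copy along a longest path. If $i\prec i'$, then $S_i\cup\{i\}\subseteq S_{i'}$. By this and \eqref{eq:route}, rigid edges join these segments into an $s$--$t$ path $P_R$. It crosses $m$ copies and one link of each index $1,\dots,m-1$, so its length is $mx+(z-x)$. This proves the claim, and in particular $d(N)=nx$.

\smallskip\emph{A cheap plan.}
Apply the plan of property (ii) in every copy. Then every copy has duration at most $0$, and all other edges have length $0$. This proves part 2.

\smallskip\emph{The first $(n-1)x$ iterations.}
Consider state $(m,z)$ with $z\ge1$. Let $C$ be the plan that shortens each link of index $m-1$ by one day. It leads to state $(m,z-1)$, so it is $1$-crashing, and it costs $\kappa_{m-1}F(m)$. We show that $C$ is the only cheapest $1$-crashing plan.

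Let $A$ be any $1$-crashing plan. Call a slot $\sigma$ \emph{hit} if $A$ lowers the duration of its copy. By property (i), $A$ then spends at least $u(\sigma)$ in that copy. For a route $R$ with $m_R\ge m$, let
\[
\gamma_R=\bigl|\{i<m:\text{token $i$ of $R$ uses a hit slot}\}\bigr|+\sum_{i=1}^{m-1}\kappa_i\,[\,A\text{ shortens the link of $R$ of index }i\,].
\]
By \eqref{eq:load}, $\cost(A)\ge\sum_{R:\,m_R\ge m}\omega_R\gamma_R$. If $\gamma_R$ were $0$, the construction of $P_R$ would still give a path of length $(m-1)x+z$ after $A$ is applied. So $\gamma_R>0$. Since $1>\kappa_1>\dots>\kappa_{m-1}>0$, we get $\gamma_R\ge\kappa_{m-1}$, with equality only if $A$ shortens the link of $R$ of index $m-1$. Hence $\cost(A)\ge\cost(C)$. Equality forces $A\ge C$ in every coordinate, and then $A=C$ because costs are positive.

As $\kappa_{m-1}\ge1-\eta$, the case $(m,z)=(n,x)$ proves part 1. It also follows that every run reaches state $(2,0)$ after $(n-1)x$ iterations, having paid at least $x(1-\eta)\sum_{m=2}^nF(m)$.

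\smallskip\emph{The last $x$ iterations.}
In state $(2,0)$ all links are at their minimum length $-x$, so only the copies can still be shortened. However they are shortened, let $z\in[0,x]$ be the maximum of $0$ and the durations of the copies. The potential $z\,[\,0\in S\,]$ shows that the project has duration at most $z$. Its duration is exactly $z$, because rigid edges join $s$ to $t$, join $s$ to the source of every copy, and join the sink of every copy to $t$.

Consequently, when all copies have the same duration $z\ge1$, a plan is $1$-crashing exactly when it is $1$-crashing in every copy. The copies share no edges, so a cheapest such plan is cheapest in each copy. By Proposition~\ref{prop:one}, it leaves each copy with duration $z-1$. The last $x$ iterations therefore carry out a full run of the algorithm in every copy. Property (iii) now gives part 3.
\end{proof}

\subsection{Blocks of one type}

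\begin{proof}[Proof of Lemma~\ref{lem:harmonic}]
Use one type, the single-edge $(x/n,1,1,1)$-block, whose width is $4$. Let $L=4n+1$. Put $\beta_n=1/n$ and $\beta_m=1/m-1/(m+1)$ for $2\le m<n$. For each size $m$ and each of the $n!$ orders of $I$, take a route of weight $\beta_m/n!$ with layers $\lambda_i=4|S_i|+1$. These layers satisfy \eqref{eq:route}, and $F(m)=1/m$.

If we exchange the tokens $0$ and $i$ in an order, the set of predecessors of $0$ becomes $T_i$. So, for a uniformly random order, each $T_i$ has the same distribution as $S_0$. Also $\lambda_i=4|T_i|+1$. Set $u(1,T,4|T|+1)=\Pr[S_0=T]$, and $u=0$ on all other slots. The left side of \eqref{eq:load} is then $F(m)\cdot m\cdot u(\sigma)=u(\sigma)$, and $\sum_\sigma u(\sigma)=1$.

Apply Proposition~\ref{prop:assembly} and multiply all costs by $n/(1-\eta)$. The project has duration $x$. Every $1$-crashing plan costs at least $1$, and some $x$-crashing plan costs at most $x/(1-\eta)$. Every run of $x$ iterations costs at least $x(H_n-1)+x/(1-\eta)\ge xH_n$.
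\end{proof}

\subsection{Mixing blocks of different depths}

We now assemble the blocks just constructed. Type $j$ will have depth of order $2^j$ and ratio about $\ln2^j$. Within depth $O(n)$, a route made only of this type could have size only $O(n/2^j)$. If the route uses the types $1,\dots,j$ equally often, its size can be $j$ times larger. This factor $j$ produces the iterated logarithm. A random shift of the layers lets routes of different sizes share the same slots.

\begin{proof}[Proof of Lemma~\ref{lem:mixed}]
Note that $B\ge2$. Put
\[
x=2^J,\qquad\eta=\frac1{4B},\qquad D=48B^3,\qquad L=100n,\qquad n_j=\Bigl\lfloor\frac{2jn}{2^j}\Bigr\rfloor\quad(1\le j\le J).
\]
By Lemma~\ref{lem:harmonic}, there is an $(x,\,4\cdot2^j+1,\,1/(1-\eta),\,H_{2^j})$-block $Q_j$. Its width satisfies $w_j\le6\cdot2^j\le6B$. We have $n=n_1\ge n_2\ge\dots\ge n_J\ge16$. For $2\le m\le n$, let $r(m)\ge1$ be the largest $j$ with $n_j\ge m$.

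\smallskip\emph{The routes.}
The \emph{experiment of size $m$} makes the following independent uniform choices:
\[
U_i\in[0,1)\ \ (i\in I),\qquad j_i\in\{1,\dots,r(m)\}\ \ (i<m),\qquad\zeta\in\{1,\dots,BD\}.
\]
Order the tokens by increasing $U_i$, and put token $i$ in bucket $q_i=\lfloor BU_i\rfloor$. The experiment \emph{succeeds} if, in each of the $B$ buckets, the widths $w_{j_i}$ of the tokens $i<m$ sum to at most $D$. In that case, for $i<m$, let $o_i$ be the total width of the tokens $i'<m$ that precede $i$ in its bucket, and set
\[
\lambda_i=\zeta+q_iD+o_i .
\]
Then $\lambda_i+w_{j_i}\le\zeta+(q_i+1)D\le2BD=96n$. Condition \eqref{eq:route} follows from the first of these inequalities for tokens in different buckets, and from the definition of $o_i$ within a bucket. So a successful experiment yields a route of size $m$.

The total width in a fixed bucket is a sum of $m$ independent variables with values in $[0,6B]$. Writing $r=r(m)$ and using $m\le n_r$, its mean is
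\[
\frac m{Br}\sum_{j=1}^rw_j\le\frac{2rn}{2^r}\cdot\frac{12\cdot2^r}{Br}=\frac D2 .
\]
Its variance is therefore at most $6B\cdot D/2=3BD$. By Chebyshev's inequality, it exceeds $D$ with probability at most $12B/D=1/(4B^2)$. So the experiment succeeds with probability at least $1-\eta$.

Give each route $R$ of size $m$ the weight
\[
\omega_R=\frac{r(m)}{m(m+1)}\cdot\Pr[\text{the experiment of size $m$ succeeds and yields }R],
\]
and discard the routes of weight $0$. The family is finite and contains a route of size $n$. It satisfies
\[
F(m)\ge(1-\eta)\sum_{m'=m}^n\frac{r(m')}{m'(m'+1)}=(1-\eta)\sum_{j:\,n_j\ge m}\Bigl(\frac1m-\frac1{n_j+1}\Bigr),
\]
and hence
\begin{equation}\label{eq:sumF}
\sum_{m=2}^nF(m)\ge(1-\eta)\sum_{j=1}^J(H_{n_j}-2).
\end{equation}

\smallskip\emph{The slots.}
The distribution of $(S_0,q_0)$ is the same in all the experiments. Define
\[
u(j,T,\lambda)=\frac1{BD}\,\Pr\bigl[S_0=T\ \text{ and }\ 1\le\lambda-q_0D\le(B+1)D\bigr].
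\]
This is positive only for $1\le\lambda\le2BD=96n$. Since $w_j\le6B\le4n$, all these triples are slots. Each outcome of $(S_0,q_0)$ contributes to exactly $(B+1)D$ values of $\lambda$, so
\begin{equation}\label{eq:sumu}
\sum_{T,\lambda}u(j,T,\lambda)=1+\frac1B\qquad\text{for each }j .
\end{equation}

We verify \eqref{eq:load} for $\sigma=(j,T,\lambda)$. Let $i<m\le m'\le n$, and consider the event that the experiment of size $m'$ succeeds and token $i$ uses $\sigma$. On success $0\le o_i\le D$, so the event requires
\[
j_i=j,\qquad T_i=T,\qquad1\le\lambda-q_iD\le(B+1)D .
\]
These three conditions do not involve $\zeta$. Once all other choices are fixed, the event also requires one particular value of $\zeta$, which has probability at most $1/(BD)$. Exchanging $U_0$ and $U_i$ shows that $(T_i,q_i)$ is distributed as $(S_0,q_0)$, and this pair is independent of $j_i$. Hence the event has probability at most $u(\sigma)/r(m')$. The left side of \eqref{eq:load} is therefore at most
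\[
\sum_{m'=m}^n\frac{r(m')}{m'(m'+1)}\cdot m\cdot\frac{u(\sigma)}{r(m')}\le u(\sigma).
\]

\smallskip\emph{The ratio.}
Apply Proposition~\ref{prop:assembly} with $k=nx$. By \eqref{eq:sumu},
\[
\cost(\OPT)\le xJ\,\frac{1+1/B}{1-\eta}.
\]
Next, $H_{n_j}+H_{2^j}\ge\ln(n_j+1)+\ln2^j\ge\ln(2jn)$, and $\ln J!\ge J\ln J-J$. With \eqref{eq:sumF} and \eqref{eq:sumu}, this shows that every run has
\[
\cost(G)\ge(1-\eta)^2x\sum_{j=1}^J\bigl(H_{n_j}+H_{2^j}-2\bigr)\ge(1-\eta)^2xJ\bigl(\ln(nJ)+\ln2-3\bigr).
\]
Finally, $(1-\eta)^3/(1+1/B)\ge1-7/(4B)$, and $\frac52<\ln16\le\ln(nJ)\le5\ln B\le2B$. Thus
\[
\frac{\cost(G)}{\cost(\OPT)}\ge\Bigl(1-\frac7{4B}\Bigr)\Bigl(\ln(nJ)-\frac52\Bigr)\ge\ln(nJ)-\frac52-\frac72=\ln(nJ)-6.\qedhere
\]
\end{proof}

\subsection{Examples with few vertices}

\begin{corollary}\label{cor:vertices}
Over all $k$ and all feasible instances with at most $\nu\ge2$ vertices, the worst-case ratio of Algorithm~\ref{alg:greedy} is at most $\ln\nu+\ln(1+\ln\nu)+2$, and at least $(\frac12-o(1))\log_2\nu$ as $\nu\to\infty$.
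\end{corollary}

\begin{proof}
The depth is less than $\nu$, so the upper bound follows from Theorem~\ref{thm:upper}.

For the lower bound, start from an $(x,h,p,g)$-block. Apply Proposition~\ref{prop:assembly} with $n=2$, $L=2h+7$ and a single route of weight $1$, in which $0\prec1$, $\lambda_0=1$ and $\lambda_1=h+4$. Set $u=1$ on the two slots it uses and $u=0$ elsewhere. Dividing all costs by $1-\eta$ gives a $(2x,\,2h+7,\,p/(1-\eta),\,g+\frac12)$-block. It has two copies of the old block and at most $4L$ hubs.

Repeating this $i$ times, starting from a single edge, gives a $(2^i,\,2^{i+3}-7,\,(1-\eta)^{-i},\,1+i/2)$-block. By induction it has at most $32(i+1)2^i$ vertices. For small enough $\eta$, its ratio at $k=2^i$ is at least $i/2$.
\end{proof}

\section{Summary \& future work}

On networks of depth at most $h$, the worst-case ratio of greedy $k$-crashing is $\Lambda(k,h)$ up to an additive constant. To that precision, the bound $H_k$ is accurate while $k$ is at most the depth. Beyond that point the ratio grows only by an iterated logarithm, and it stops growing at $k=h^2$.

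Two questions remain open. First, we have not found the exact value of $\sup_k\rho(k,h)$. It is at most $\alpha_h$, and we made no attempt to optimise the constant $18$ in the lower bound. Second, the leading constant in terms of the number of vertices is unknown. Corollary~\ref{cor:vertices} places the coefficient of $\ln\nu$ between $1/(2\ln2)\approx0.72$ and $1$.

\end{document}
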